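# Reconstructing Circular Orderings by Spectral Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fiedler vector reveals the latent linear ordering of any Robinson matrix. For circular orderings, one sorts the angles of a two-dimensional Laplacian embedding instead. Recanati, Kerdreux and d'Aspremont proved that this is exact when the matrix is circulant. We remove the circulant assumption. We construct a planar embedding from two eigenvector computations and show that, with a recursion on ties, it solves circular seriation for every circular Robinson matrix. If the ordering is unique, sorting the angles once is enough. On circulant matrices the construction gives back the usual embedding, and the earlier theorem follows. Small counterexamples show that the usual embedding cannot have such a guarantee.

## 1 Introduction

Circular seriation asks for an arrangement of $n$ items around a circle in which similar items are close, given only their pairwise similarities. Typical items are reads from a circular genome, cells at unknown stages of their cycle, or tomographic projections at unknown angles. The structural assumption is the following.

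**Definition 1.1.** A symmetric matrix $A$ is a *circular R-matrix* if, for every $i$, the sequence $A_{i,i},A_{i,i+1},\dots,A_{i,i+n}$ (indices modulo $n$) is first non-increasing and then non-decreasing.

This is the shift-invariant form, due to Armstrong et al. (2021), of the definition of Recanati et al. (2018). It allows ties and includes all linear R-matrices, whose entries do not increase away from the diagonal. Adding a constant, we assume that all entries are non-negative.

Write $\mathcal C_R$ for the set of circular R-matrices and $\mathcal C_R^*$ for the circulant ones. A matrix is *pre-$\mathcal C_R$* if the following problem is feasible:

$$\text{find a permutation matrix }\Pi\text{ such that }\Pi A\Pi^T\in\mathcal C_R. \tag{Circular Seriation}$$

Circular orderings are always considered up to rotation and reflection.

The spectral method for linear seriation is exact on all linear R-matrices (Atkins et al., 1998). Its circular counterpart was proved exact on $\mathcal C_R^*$ (Recanati et al., 2018), a family with $\lfloor n/2\rfloor+1$ parameters that models perfectly regular sampling. We extend that guarantee to all of $\mathcal C_R$.

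The extension takes two changes to the embedding, and neither affects the result on circulant input. We replace $A$ by its circle product $A\circ A$. We then adjust the diagonal of the Laplacian until its lowest eigenvalue on centered vectors becomes multiple.

Section 2 reviews earlier work. Section 3 shows that any such multiple eigenvalue encodes the ordering. Section 4 gives the algorithm and the main theorem. Section 5 shows that neither change suffices alone. Proofs are in the appendices.

## 2 Related Work

### 2.1 Spectral Ordering for Linear Seriation

Let $L_A=\operatorname{diag}(A\mathbf 1)-A$ and $H=\{x:\mathbf 1^Tx=0\}$. The *Fiedler value* is the smallest eigenvalue of $L_A$ on $H$. Atkins et al. (1998) solve linear seriation by sorting an associated eigenvector and recursing on tied entries. Like them, we assume that eigenvectors are computed exactly. The circle product is due to Kendall (1971), and Fogel et al. (2013) use it for linear seriation.

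### 2.2 Laplacian Embedding for Circular Seriation

The two-dimensional Laplacian embedding (2-LE) maps item $i$ to $(f_1(i),f_2(i))$. Here $f_1,f_2$ are the first two non-trivial eigenvectors of $L_A$, or of $L_A^{\rm rw}=\operatorname{diag}(A\mathbf 1)^{-1}L_A$.

> **Algorithm 1** (Coifman et al., 2008). Given a connected similarity matrix $A$, compute the 2-LE from $L_A^{\rm rw}$ and sort the items by polar angle.

**Theorem 2.1** (Recanati et al., 2018, Theorem 3.2). *For a permuted matrix of $\mathcal C_R^*$, the 2-LE is a regular polygon whose vertices follow the latent ordering, so Algorithm 1 solves Circular Seriation.*

The geometric part of this statement implicitly excludes degenerate inputs, such as constant matrices, for which every ordering is a solution.

The later spectral guarantees known to us are approximate and rely on latent positions. Giraud et al. (2023) bound the error of a spectral estimator for geometric kernels and nearly regular positions. Wu et al. (2026) bound the phase error of generalized Laplacians for uniform samples from a closed curve. In another direction, Concas et al. (2022) study seriation with a double Fiedler value on specific graph families, and Evangelopoulos et al. (2020) propose spherical embeddings as a heuristic.

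### 2.3 Combinatorial Methods

Circular Seriation reduces to the circular ones problem and can be solved in time $O(n^3)$, or $O(n^2)$ in the strict case (Armstrong et al., 2021; see also Carmona et al., 2023). One can also cut the circle at a chosen item by the reduction of Tucker (1971) and then run a linear method, including the spectral one. These routes say nothing about planar Laplacian embeddings. Our contribution concerns the embedding, and we claim no gain in running time.

### 2.4 Link with Convex Polygons

Centered vectors $y_1,\dots,y_n$ are the edges of a closed polygon, and their sums over arcs are its chords. Sallee (1973) showed that a closed curve can be stretched into a convex planar one without shortening any chord. Connelly (1982) showed that equilibrium stresses of convex polygons, with cables on the boundary and struts inside, give semidefinite energies.

These results motivated Theorem 3.3, which goes from semidefiniteness to convexity. Raising the corank of a matrix while keeping a known null vector is an idea we borrow from Lovász and Schrijver (2017), who use it to embed paths and outerplanar graphs. Our proofs do not invoke the theorems of these three papers.

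## 3 Spectral properties of circular Robinson matrices

### 3.1 Overlap matrices

An *arc* of a circular ordering is a set of consecutive items, possibly empty or full.

**Definition 3.1.** Let $\mathcal B$ be a finite family of subsets of $[n]$. A circular ordering is *compatible* if every $B\in\mathcal B$ is an arc of it. If a compatible ordering exists, any matrix
$$K=\sum_{B\in\mathcal B}w_B\mathbf 1_B\mathbf 1_B^T,\qquad w_B>0,$$
is called an *overlap matrix*.

Consider the level sets $B(k,t)=\{j:A_{kj}>t\}$ of $A$. The *circle product* $(A\circ A)_{ij}=\sum_k\min(A_{ki},A_{kj})$ satisfies

$$A\circ A=\sum_k\int_0^\infty \mathbf 1_{B(k,t)}\mathbf 1_{B(k,t)}^T\,dt. \tag{1}$$

If $A$ is pre-$\mathcal C_R$, each diagonal entry is the maximum of its row. An ordering therefore solves Circular Seriation exactly when all level sets are arcs. Hence *$A\circ A$ is an overlap matrix whose compatible orderings are the solutions for $A$.*

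### 3.2 Embeddings from a multiple eigenvalue

**Definition 3.2.** A real diagonal matrix $M$ is *admissible* for a symmetric matrix $K$ if $x^T(M-K)x\ge0$ for all $x\in H$. Its *null space* is the linear space
$$N=\{x\in H:x^T(M-K)x=0\}.$$

For example, if $\lambda$ is the Fiedler value of $K$, then $M=\operatorname{diag}(K\mathbf 1)-\lambda I$ is admissible and $N$ is the Fiedler eigenspace.

Given $y_1,\dots,y_n\in\mathbb R^2$, two items belong to the same *class* if their points lie on the same open ray from the origin. The items with $y_i=0$, if any, form one more class. We arrange the classes circularly by angle and insert the zero class anywhere.

**Theorem 3.3.** *Let $K$ be an overlap matrix of size $n\ge4$ and let $M$ be admissible. Let $f,g\in N$ be linearly independent and set $y_i=(f_i,g_i)$.*

*(a) There are at least three classes. For every $B\in\mathcal B$, either $B$ is a union of consecutive classes, or one of $B$ and $B^c$ is contained in a single class.*

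*(b) If the compatible ordering is unique, then $\dim N=2$. The $y_i$ are non-zero, have distinct angles, and follow that ordering around the origin.*

The proof is in Appendix A. It makes no assumption on the weights, the lengths of the arcs or the spectral gap.

## 4 Recovering the Ordering

### 4.1 Circular Seriation with general matrices

It remains to find an admissible $M$ with $\dim N\ge2$. Suppose the Fiedler vector $f$ has no zero entry. Since $\operatorname{diag}(1/f_i)f=\mathbf 1$ is orthogonal to $H$, we can move $M$ in the direction $\operatorname{diag}(1/f_i)$ and keep $f$ as a null vector. We stop when a second null vector appears, which amounts to a generalized eigenvalue problem.

> **Algorithm 2** (Corrected circular spectral ordering).
>
> **Input:** a symmetric matrix $K$ of size $n$.
>
> 1. If $n\le3$, return any ordering.
> 2. Compute the Fiedler value $\lambda$ of $K$ and a unit eigenvector $f\in H$ of $L_K$ for $\lambda$.
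> 3. If $\lambda$ is multiple on $H$, let $g\in H$ be a unit eigenvector for $\lambda$ orthogonal to $f$, and go to step 5.
> 4. Set $E=\operatorname{diag}(1/f_i)$ if $f$ has no zero entry, and $E=\operatorname{diag}(\mathbf 1[f_i=0])$ otherwise. Among unit vectors orthogonal to $\mathbf 1$ and $f$, let $g$ maximize $|g^TEg|\,/\,g^T(L_K-\lambda I)g$.
> 5. Form the classes of the points $y_i=(f_i,g_i)$ and arrange them by angle.
> 6. For each class $S$, pick an item $o\notin S$ and run the algorithm on the principal submatrix of $K$ indexed by $S\cup\{o\}$. List $S$ in the order returned, starting after $o$.
>
> **Output:** the concatenation of these lists.

Our main result is proved in Appendix B.

**Theorem 4.1.** *Let $A$ be any pre-$\mathcal C_R$ matrix of size $n\ge4$, and run Algorithm 2 on $K=A\circ A$.*

*(a) The output solves Circular Seriation for $A$, and at most $n-2$ embeddings are computed.*

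*(b) If the solution is unique, the first embedding suffices. The points $y_i/\|y_i\|$ are distinct and follow the latent ordering on the unit circle.*

*(c) Suppose $A$ is a permuted matrix of $\mathcal C_R^*$ and not every ordering is a solution. Then the solution is unique, and $(y_i)$ is the 2-LE of $A$. It is a regular polygon that follows the latent ordering.*

Part (c) is Theorem 2.1 with its non-degeneracy condition made explicit. Parts (a) and (b) hold for every overlap matrix $K$. In particular, the algorithm applies directly to the overlap lengths of reads from a circular genome when no read contains another, because the reads covering a given base then form an arc.

### 4.2 Perturbation analysis

If $A$ has ties, as banded matrices do, arbitrarily small noise can take it out of pre-$\mathcal C_R$. The output of the algorithm is nevertheless stable.

**Proposition 4.2.** *Let $A$ be pre-$\mathcal C_R$ of size $n\ge4$, with a unique solution. There is $\varepsilon>0$ such that Algorithm 2, run on $\tilde A\circ\tilde A$, returns that solution for every symmetric $\tilde A$ with $\|\tilde A-A\|\le\varepsilon$.*

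### 4.3 Other exact embeddings

Theorem 3.3 also gives a guarantee for the unmodified Algorithm 1 on matrices that need not be circulant.

**Corollary 4.3.** *Let $K$ be a connected overlap matrix of size $n\ge4$ with a unique compatible ordering. If $K$ is invariant under a rotation of that ordering of order at least three, then Algorithm 1 run on $K$ recovers the ordering.*

The items can also be placed on a circle by a convex program. The following problem is semidefinite in the Gram matrix of the $y_i$:

$$\text{minimize }\sum_{i,j}K_{ij}\|y_i-y_j\|^2\quad\text{such that }y_i\in\mathbb R^n,\ \|y_i\|=1,\ \sum_iy_i=0. \tag{2}$$

**Corollary 4.4.** *Let $K$ be an overlap matrix of size $n\ge4$ with a unique compatible ordering. Every minimizer of (2) consists either of $n$ distinct points in that ordering on a great circle, or of two antipodal points each carrying an arc of $n/2$ items. For odd $n$, only the first case occurs.*

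## 5 Counterexamples

**Proposition 5.1.** *In each case below, there is a matrix $A\in\mathcal C_R$ with a unique solution for which sorting the angles gives a wrong ordering, with either $L$ or $L^{\rm rw}$.*

*(a) The embedding is the 2-LE of $A$, and $A$ is a linear R-matrix of size $5$.*

*(b) The embedding is the 2-LE of $A$, and the Fiedler value of $A$ is double.*

*(c) The embedding is the 2-LE of $A\circ A$.*

By (a), Algorithm 1 does not solve Circular Seriation in general. By (b), Theorem 4.1 fails without the circle product. By (c), it fails without the diagonal correction. The matrices are given in Appendix D.

## 6 Conclusion

A planar spectral embedding solves Circular Seriation on the whole class of circular R-matrices, as the Fiedler vector does in the linear case. The multiple eigenvalue that circulant symmetry provides can be produced by a diagonal correction, and for overlap matrices it always reveals the ordering. Our stability statement is qualitative, and explicit noise thresholds for the corrected embedding remain open.

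## A Proof of Theorem 3.3

The proof rests on a dichotomy. Either every vector of $N$ changes sign at most twice around the circle, or the problem splits into independent blocks.

**Notation.** Label the items so that $1,\dots,n$ is compatible. Write $Q=M-K$ and $x(B)=\sum_{i\in B}x_i$. A vector *alternates* if there are $i,j,k,l$ in circular order with $x_i,x_k>0$ and $x_j,x_l<0$.

Since $Q$ is semidefinite on $H$,
$$N=\{x\in H:Qx\in\mathbb R\mathbf 1\}. \tag{3}$$
Also, $x(B^c)=-x(B)$ on $H$. Replacing some sets of $\mathcal B$ by their complements therefore changes neither the bilinear form of $Q$ on $H$ nor the space $N$.

### A.1 Properties of alternating vectors

**Lemma A.1.** *If $\dim N\ge3$, some vector of $N$ alternates.*

**Proof.** Let $z_1,\dots,z_n\in\mathbb R^3$ be the rows of a matrix whose columns are three independent vectors of $N$. Choose $i$ with $z_i\ne0$, and let $j$ be the first item after $i$ with $z_j\notin\mathbb Rz_i$.

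A non-zero linear form vanishing on $z_i$ and $z_j$ gives a non-zero $x\in N$ that vanishes on $i,\dots,j$. As $x$ sums to zero, there are $k,l$ with $i,j,k,l$ in circular order and $x_kx_l<0$. Since $z_i,z_j$ are independent, some $x'\in N$ has $x'_i=x_k$ and $x'_j=x_l$. Then $x+\varepsilon x'$ alternates for small $\varepsilon>0$. ∎

**Lemma A.2.** *If $x\in H$ alternates, the circle splits into consecutive arcs $I_1,\dots,I_4$ with two properties. The sums $x(I_k)$ are non-zero with alternating signs. The vector $u_k=x\mathbf 1_{I_k}/x(I_k)$, where $x\mathbf 1_{I_k}$ denotes $x$ set to zero outside $I_k$, has all its prefix and suffix sums along $I_k$ in $[0,1]$.*

**Proof.** Rotate the labels so that the sums $X_a=x_1+\dots+x_a$ are non-negative, with $X_0=X_n=0$. Let $X_q$ be the largest. Since $x$ alternates, $X$ fails to be non-decreasing on $[0,q]$ or fails to be non-increasing on $[q,n]$. Replacing $x$ by $-x$ and starting after $q$ exchanges these cases, so assume the first.

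Choose $0\le c<d\le q$ maximizing $X_c-X_d>0$. Then $X_c>0$ and $X_d<X_q$, so $0<c<d<q<n$. By maximality, $X\le X_c$ on $[0,d]$ and $X\ge X_d$ on $[c,q]$. Hence on each of $[0,c]$, $[c,d]$, $[d,q]$ and $[q,n]$, the sequence $X$ stays between its two endpoint values.

The arcs $(0,c]$, $(c,d]$, $(d,q]$, $(q,n]$ thus have the required signs and prefix sums. Each suffix sum is one minus a prefix sum. ∎

**Lemma A.3.** *If some $x\in N$ alternates, then $\dim N\ge3$. Moreover, after complementing some sets of $\mathcal B$, the matrix $Q$ is positive semidefinite on all of $\mathbb R^n$.*

**Proof.** Take $I_k$ and $u_k$ from Lemma A.2, so that $\mathbf 1^Tu_k=1$. After rescaling $x$,
$$x=\ell_1u_1-\ell_2u_2+\ell_3u_3-\ell_4u_4,\qquad \ell_k>0,\quad \ell_1+\ell_3=\ell_2+\ell_4=1.$$

*Step 1: two inequalities for each arc.* For $B\in\mathcal B$, put $\beta_k=u_k(B)$ and
$$p_B=(\beta_1-\beta_4)(\beta_2-\beta_3),\qquad r_B=(\beta_1-\beta_2)(\beta_4-\beta_3).$$
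Complementing $B$ replaces each $\beta_k$ by $1-\beta_k$ and preserves both numbers. Shifting the four indices by one exchanges them.

The two ends of $B$ lie in the same $I_k$, in adjacent ones, or in opposite ones. Up to the two symmetries above, this leaves three cases.

| Ends of $B$ | $\beta$ | $p_B$ | $r_B$ |
|---|---|---|---|
| same arc, or $B$ empty or full | $(s,0,0,0)$, $s\in\mathbb R$ | $0$ | $0$ |
| adjacent arcs | $(s,t,0,0)$, $s,t\in[0,1]$ | $st$ | $0$ |
| opposite arcs | $(s,1,t,0)$, $s,t\in[0,1]$ | $s(1-t)$ | $t(1-s)$ |

So $p_B,r_B\ge0$. If both vanish, then for one of $B$ and $B^c$, at most one $\beta_k$ is non-zero. In the last row this holds because vanishing forces $s=t\in\{0,1\}$.

*Step 2: equality holds.* On $H$, write $\langle a,b\rangle=a^TQb$ and $|a|^2=\langle a,a\rangle\ge0$. The $u_k$ have disjoint supports and $M$ is diagonal, so
$$\langle u_1-u_4,u_2-u_3\rangle=-\sum_Bw_Bp_B,\qquad \langle u_1-u_2,u_4-u_3\rangle=-\sum_Bw_Br_B.$$
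Let $a=u_1-u_3$ and $b=u_2-u_4$. Then
$$\begin{aligned}u_1-u_4&=\ell_3a+\ell_2b+x,& u_2-u_3&=\ell_1a+\ell_4b-x,\\ u_1-u_2&=\ell_3a-\ell_4b+x,& u_4-u_3&=\ell_1a-\ell_2b-x.\end{aligned}$$
By (3), $\langle x,\cdot\rangle=0$ on $H$. Therefore
$$\begin{aligned}\ell_1\ell_3|a|^2+\ell_2\ell_4|b|^2+(\ell_1\ell_2+\ell_3\ell_4)\langle a,b\rangle&=-\textstyle\sum_Bw_Bp_B\le0,\\ \ell_1\ell_3|a|^2+\ell_2\ell_4|b|^2-(\ell_1\ell_4+\ell_2\ell_3)\langle a,b\rangle&=-\textstyle\sum_Bw_Br_B\le0.\end{aligned}$$
In one of these lines the cross term is non-negative, so $|a|=|b|=0$. Thus $a,b\in N$, and all $p_B$ and $r_B$ vanish. All differences $u_k-u_l$ lie in $N$, whence $\dim N\ge3$.

*Step 3: semidefiniteness on $\mathbb R^n$.* By Step 1, we may complement sets so that each $B$ has at most one non-zero $\beta_k$. For the new matrix $Q$, we get $u_k^TQu_l=0$ whenever $k\ne l$. By (3), $Q(u_k-u_l)=\gamma\mathbf 1$ for some $\gamma$, and pairing with a third $u_j$ gives $\gamma=0$. So $z=Qu_k$ does not depend on $k$.

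For $i\in I_1$,
$$z_i=(Qu_3)_i=-\sum_{B\ni i}w_B\,u_3(B).$$
An arc that meets both $I_1$ and $I_3$ contains $I_2$ or $I_4$. It then has $\beta_2=1$ or $\beta_4=1$, and hence $\beta_3=0$. So $z_i=0$. The same argument on the other three arcs gives $Qu_1=0$. Since $\mathbb R^n=H\oplus\mathbb Ru_1$, the matrix $Q$ is positive semidefinite. ∎

### A.2 Proof of part (a)

The $y_i$ span $\mathbb R^2$ and sum to zero. They therefore lie in no closed half-plane bounded by a line through the origin, and they occupy at least three rays.

**Case 1: $\dim N\ge3$, or some $y_i=0$.** We show that for every $B$, one of $B$ and $B^c$ lies in a single class.

If $y_i=0$, let $\tau=\min\{x^TQx:x\in H,\ x_i=1\}$. This minimum of a non-negative quadratic function on an affine space is attained. The matrix $M-\tau e_ie_i^T$ is admissible, and its null space contains $f$, $g$ and the minimizer, which are independent. Replacing $M$ by this matrix, we may assume $\dim N\ge3$.

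By Lemmas A.1 and A.3, after complementing sets we have $Q\succeq0$, and so $Qf=Qg=0$. The off-diagonal entries of $Q$ are non-positive. Split $Q$ into irreducible diagonal blocks. Each set $B$ lies within one block, since $w_B>0$.

By the Perron–Frobenius theorem, the kernel of a block is trivial or spanned by a positive vector. Each block is therefore mapped into one open ray or to the origin, so it lies in one class.

**Case 2: $\dim N=2$ and all $y_i\ne0$.** By Lemma A.3, no vector of $N$ alternates. We first apply the averaging argument of Milnor (1950).

Let $\delta_i\in[0,\pi]$ be the angle between $y_i$ and $y_{i+1}$. For a uniformly random unit vector $e$, the vector $(e^Ty_i)_i\in N$ almost surely has no zero entry and exactly two sign changes around the circle. A change occurs between $i$ and $i+1$ with probability $\delta_i/\pi$. Hence $\sum_i\delta_i=2\pi$.

Joining the successive directions $y_i/\|y_i\|$ by shortest arcs gives a closed path of length $2\pi$ on the unit circle. If its winding number were zero, its lift to $\mathbb R$ would have range at most $\pi$, which would put all $y_i$ in a closed half-plane. So the winding number is non-zero, and the length forces exactly one monotone turn. The classes are thus arcs of $1,\dots,n$, and they appear in angular order.

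Now let $i$ and $i+1$ lie in the same class $S$, and define $x\in N$ by $x_j=\det(y_i,y_j)$. Up to a global sign, the entries of $x$ read from $i+1$ consist of:

1. zeros, on the end of $S$;
2. a non-empty positive run;
3. possibly some zeros;
4. a non-empty negative run;
5. zeros, on the beginning of $S$.

Since $x$ sums to zero, every arc $B'$ starting at $i+1$ has $x(B')\ge0$. Equality holds only if $B'$ or its complement is contained in $S$.

If $B\in\mathcal B$ contains exactly one of $i$ and $i+1$, let $B'$ be whichever of $B,B^c$ contains $i+1$. By (3) and $x_i=x_{i+1}=0$,
$$0=(Kx)_{i+1}-(Kx)_i=\sum_{B\text{ separating }i,\,i+1}w_B\,x(B').$$
Every term must vanish, so each such $B$ or its complement lies in $S$. A set $B$ that separates no such pair is a union of classes, and these are consecutive because $B$ is an arc. ∎

### A.3 Proof of part (b)

**Lemma A.4.** *For each class $S$, choose $o\notin S$ and a circular ordering of $S\cup\{o\}$ in which all sets $B\cap(S\cup\{o\})$ are arcs. List $S$ starting after $o$, in either direction. Then the concatenation of these lists is compatible.*

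**Proof.** A union of consecutive classes is an arc of the concatenation. By part (a), for any other $B$, one of $B,B^c$ is contained in a class $S$. That set is an arc of $S\cup\{o\}$ avoiding $o$, so it is an interval of the list of $S$. ∎

Orderings as in the lemma exist, by restriction of $1,\dots,n$. At least two items lie outside any class. So if a class had two or more items, reversing its list would give a second compatible ordering. Under uniqueness, all classes are therefore singletons.

In Case 1, every $B$ would then have size at most $1$ or at least $n-1$. Every ordering would be compatible, which contradicts uniqueness since $n\ge4$. So Case 2 holds, and (b) follows. ∎

Combining (b) with Lemma A.3 gives a fact used below.

**Remark A.5.** If $n\ge4$ and the compatible ordering is unique, then for every admissible $M$ we have $\dim N\le2$, and no vector of $N$ alternates.

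## B Proof of Theorem 4.1

### B.1 The diagonal correction

**Lemma B.1.** *For any symmetric $K$ of size $n\ge4$, the vectors $f,g$ of Algorithm 2 lie in the null space of an admissible $M$ satisfying $\|M-K\|_2\le4\|L_K-\lambda I\|_2$.*

**Proof.** Put $G=L_K-\lambda I$. This is a diagonal matrix minus $K$, and it is semidefinite on $H$. If $\lambda$ is multiple, take $M-K=G$.

Otherwise $G$ is positive definite on $U=\{\mathbf 1,f\}^\perp$. Let $\kappa=g^TEg/g^TGg$. We have $Gf=0$ and $Ef\in\{\mathbf 1,0\}$. So for $x=\alpha f+u$ with $u\in U$, we get $x^TGx=u^TGu$ and $x^TEx=u^TEu$. The choice of $g$ then gives
$$|x^TEx|\le|\kappa|\,x^TGx\qquad\text{for all }x\in H. \tag{4}$$

Taking $x=e_i-e_j$ yields $|E_{ii}+E_{jj}|\le2|\kappa|\|G\|_2$ for $i\ne j$. Using three distinct indices, we obtain $|E_{ii}|\le3|\kappa|\|G\|_2$. As $E\ne0$, it follows that $\kappa\ne0$.

Set $M-K=G-E/\kappa$. By (4), $M$ is admissible. The quadratic form vanishes at $f$ and $g$, and the norm bound holds. ∎

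### B.2 Parts (a) and (b)

By (1), it suffices to show that Algorithm 2 returns a compatible ordering for every overlap matrix. We argue by induction on $n$. For $n\le3$, every subset is an arc.

For $n\ge4$, Lemma B.1 allows us to apply Theorem 3.3. There are $k\ge3$ classes, so $|S|+1\le n-1$ for each class $S$. The submatrix indexed by $S\cup\{o\}$ is the overlap matrix of the sets $B\cap(S\cup\{o\})$. By induction, the recursive calls return orderings as in Lemma A.4, so the output is compatible.

The same induction bounds the number of embeddings by
$$1+\sum_S(|S|-1)=1+n-k\le n-2.$$
Part (b) is Theorem 3.3(b). ∎

### B.3 Part (c)

**Lemma B.2.** *For $2\le\ell\le n-2$, the $n$ rotations of $\{1,\dots,\ell\}$ have a unique compatible ordering. Moreover, $D_\ell(m)=\sin(\pi\ell m/n)/\sin(\pi m/n)$ satisfies $|D_\ell(m)|<D_\ell(1)$ for $2\le m\le n/2$.*

**Proof.** In any circular ordering, two arcs that do not cover all items intersect in an arc. Intersecting successive rotations repeatedly shows that every pair $\{i,i+1\}$ is an arc of any compatible ordering. This proves uniqueness.

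The overlap matrix of these rotations, with unit weights, is circulant and has eigenvalue $D_\ell(m)^2$ at frequency $m$. Take $M=\max_{1\le m\le n/2}D_\ell(m)^2\,I$, which is admissible. If $m$ attains the maximum, then $N$ contains $(\cos(2\pi mi/n+\varphi))_i$ for every $\varphi$. Averaged over $\varphi$, this vector has $2m$ sign changes. Remark A.5 forces $m=1$. Finally, $D_\ell(1)>0$. ∎

Let $A\in\mathcal C_R^*$ have entry $b_j$ at circular distance $j$, and put $c_j=b_j-b_{j+1}\ge0$ for $0\le j<\lfloor n/2\rfloor$. The non-empty proper level sets of $A$ are the arcs of length $2j+1$ with $c_j>0$. At frequency $1\le m\le n/2$, the eigenvalues of $A$ and $A\circ A$ are respectively
$$\sum_jc_jD_{2j+1}(m)\qquad\text{and}\qquad\sum_jc_jD_{2j+1}(m)^2.$$

If $2j+1\in\{1,n-1\}$, then $|D_{2j+1}(m)|=1=D_{2j+1}(1)$. Since not every ordering is a solution, some $c_j>0$ has $3\le2j+1\le n-2$. By Lemma B.2, the solution is unique and both sums are strictly largest at $m=1$.

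Both matrices have constant row sums. Their Fiedler eigenspaces are therefore both spanned by $(\cos(2\pi i/n))_i$ and $(\sin(2\pi i/n))_i$, for either Laplacian. Step 3 of the algorithm selects an orthonormal basis of this plane, and any such basis gives a regular polygon in the latent ordering. ∎

## C Perturbation analysis and corollaries

**Proof of Proposition 4.2.** Suppose the algorithm fails on a sequence $\tilde A_t\to A$. Then $\tilde A_t\circ\tilde A_t\to K=A\circ A$. The matrices $M_t$ from Lemma B.1 are bounded, and the pairs $f_t,g_t$ are orthonormal. Along a subsequence, they converge to a matrix $M$ admissible for $K$ and an orthonormal pair $f,g$ in its null space.

By Theorem 3.3(b), the limit points are non-zero, have distinct angles and are correctly ordered. These properties are open, so they hold for large $t$ in the subsequence. This is a contradiction. ∎

**Proof of Corollary 4.3.** Let $R$ be the permutation matrix of the rotation, $D=\operatorname{diag}(K\mathbf 1)$, and $\mu=\max_{x\in H\setminus\{0\}}x^TKx/x^TDx$. Then $M=\mu D$ is admissible, and $N$ is non-zero and $R$-invariant.

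The space $N$ contains no invariant line. Indeed, $Rx=\pm x$ implies $R^2x=x$ with $R^2\ne I$. A non-zero centered vector with at least two periods alternates, which Remark A.5 excludes. Hence $\dim N=2$.

The linear form $x\mapsto\mathbf 1^TQx$ is $R$-invariant. It vanishes on $N$, since otherwise its kernel in $N$ would be an invariant line. By (3), $Kx=\mu Dx$ on $N$.

The form $Q$ is positive definite on a complement of $N$ in $H$, which has codimension three. So at most three eigenvalues of $D^{-1}K$ are at least $\mu$. Since $K$ is connected, its largest eigenvalue $1$ is simple, with eigenvector $\mathbf 1$. The next two eigenvectors therefore span $N$, and Theorem 3.3(b) applies. ∎

**Proof of Corollary 4.4.** Let the columns of $V$ be an orthonormal basis of $H$. In terms of the Gram matrix $X=VZV^T$, problem (2) maximizes $\operatorname{Tr}(KX)$ subject to $Z\succeq0$ and $X_{ii}=1$. It is bounded, and $Z=\frac n{n-1}I$ is strictly feasible.

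By strong duality, there is an admissible $M$ with $\operatorname{Tr}((M-K)X)=0$ at every optimum. So every coordinate vector of a minimizer lies in $N$, and $\operatorname{rank}X\le2$ by Remark A.5.

If the rank is two, Theorem 3.3(b) gives the first case. If it is one, then $y_i=x_ie$ for a unit vector $e$ and some $x\in N\cap\{\pm1\}^n$. This $x$ is centered and does not alternate, which gives the second case. ∎

## D Proof of Proposition 5.1

**(a)** Take
$$A=\begin{pmatrix}14&4&4&2&0\\4&11&5&2&2\\4&5&6&5&4\\2&2&5&11&4\\0&2&4&4&14\end{pmatrix}.$$
Its level sets include $\{2,3\}$, $\{3,4\}$ and the complements of $\{4,5\}$, $\{5,1\}$, $\{1,2\}$. So $1,\dots,5$ is the only solution. All row sums equal $24$, so both Laplacians have the same eigenvectors.

On vectors of the forms $(a,b,0,-b,-a)$ and $(a,b,c,b,a)$, the matrix $L_A$ acts respectively by
$$\begin{pmatrix}10&-2\\-2&15\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}10&-6&-4\\-6&11&-5\\-8&-10&18\end{pmatrix}.$$
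The first has eigenvalues $(25\pm\sqrt{41})/2$, and the second has eigenvalues $0$ and $(39\pm\sqrt{41})/2$. Since $\sqrt{41}<7$, both coordinates of the 2-LE are of the first form.

Thus $y_5=-y_1$ and $y_4=-y_2$, with $y_1,y_2$ independent. Items $2$ and $4$ separate $1$ from $5$, wherever item $3$ is placed.

In the next two examples, $C$ is the adjacency matrix of the $n$-cycle and $J=\mathbf 1\mathbf 1^T$. Both matrices belong to $\mathcal C_R$ and have all triples $\{i-1,i,i+1\}$ among their level sets. By Lemma B.2, their solution is unique.

**(b)** Let $n=10$, and let $T$ be the adjacency matrix of the matching $\{i,i+3\}$, $i$ odd. Take $A=I+C+2(J-T)$. Its row sums are constant, and $L_A=20I-(C-2T)$ on $H$.

For $\omega=e^{\mathrm i\phi}$ with $\omega^5=1$, consider the vectors with $x_{2k+1}=\alpha\omega^k$ and $x_{2k+2}=\beta\omega^k$. On them, $C-2T$ acts by $(\alpha,\beta)\mapsto(\bar\zeta\beta,\zeta\alpha)$, where
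$$\zeta=1+\omega-2\bar\omega=1-\cos\phi+3\mathrm i\sin\phi.$$
The eigenvalues are $\pm|\zeta|$. We have $\zeta=0$ for $\omega=1$, and $|\zeta|^2=8+2\cos\phi$ otherwise. So the Fiedler value is double and corresponds to $\phi=\pm2\pi/5$.

The 2-LE places item $2k+1$ at angle $2\pi k/5$ and item $2k+2$ at angle $2\pi k/5+\psi$, where $\psi=\arctan(3\cot(\pi/5))$. Since $3\cot(\pi/5)>4>\tan(2\pi/5)$, we have $2\pi/5<\psi<\pi/2$. Items $1,3,2,5$ therefore appear in this circular order, which is wrong.

**(c)** Let $n=5$, $T=e_1e_3^T+e_3e_1^T$ and $A=I+C+h(J-T)$. As $h\to\infty$,
$$\frac{A\circ A}{h}\to3J+(\mathbf 1-e_1)(\mathbf 1-e_1)^T+(\mathbf 1-e_3)(\mathbf 1-e_3)^T.$$
For the limit matrix, the non-zero eigenvalues of $L$ are $18,20,23,23$, and those of $L^{\rm rw}$ are $18/19,\ 428/437,\ 1,\ 1$. In both cases, the first two eigenvectors are constant on $\{2,4,5\}$.

The limiting 2-LE is thus a triangle around the origin with vertices $\{1\}$, $\{3\}$ and $\{2,4,5\}$. Its eigenspace is separated from the rest of the spectrum, so it varies continuously. For large $h$, items $1$ and $3$ are therefore consecutive in angle, which is wrong. ∎
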